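# Globally Near-Optimal Joint Learning of Personalized Models and Collaboration Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem, introduced by Zantedeschi, Bellet and Tommasi, of learning personalized models together with a graph that says who collaborates with whom. Its objective is not convex, and we show that alternating minimization can miss the optimum by order $\log K$ per user, where $K$ is the number of users. We give a decentralized algorithm with a global guarantee. For boosting with losses bounded away from zero, it matches the best models and graph to any fixed accuracy per user, provided that their sparsity parameter is multiplied by a constant independent of the number of users and of the dimension. The guarantee carries an explicit remainder, which is negligible unless that parameter is small. Without such a multiplication the task is NP-hard. A second guarantee covers arbitrary nonnegative losses. Users only exchange counts, the cost per user is polylogarithmic in $K$, and a randomized variant is differentially private.

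## 1 INTRODUCTION

A user with little data benefits from collaborating with peers who have similar tasks, but rarely knows who they are. Zantedeschi et al. (2020) address this with a single objective over the personal models and a weighted collaboration graph. They minimize it without a server, by alternating between models and graph.

Each step is convex, but the joint problem is not, and the difficulty is circular. Users connect when their models are close, and their models become close when they connect. A group that could share an excellent model may never find it. The existing analysis bounds the cost of each step, but not the quality of the solution that is reached.

In this work, we ask how well the joint problem can be solved globally. We assume no cluster structure, no separation between tasks and no good initialization. Our algorithm never compares two users. It goes through a public list of reference models and counts the users who would accept each one, while their tolerance slowly increases.

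Our contributions are the following. (1) We prove that this algorithm competes with all choices of models and graph, up to a constant change in the hyperparameters. For boosting, only the sparsity parameter changes. (2) We give a version that protects the entire dataset of each user and depends logarithmically on the number of base predictors in its privacy cost. Zantedeschi et al. list privacy as an open direction. (3) We prove that the change of sparsity parameter is necessary unless P = NP. (4) We prove that alternating minimization has no comparable guarantee.

These are worst-case optimization results. The constants are large, and the running time is a polynomial whose degree grows with the accuracy.

## 2 RELATED WORK

**Learning with whom to collaborate.** Learning a task covariance matrix is jointly convex (Zhang and Yeung, 2010; Smith et al., 2017), but does not produce a sparse nonnegative graph. Guarantees for clustered federated learning typically assume separated clusters and a good start (Ghosh et al., 2020). Even et al. (2022) obtain optimal sample complexity when the similarities are known, and Blanchard et al. (2024) learn the weights for mean estimation. Deng and Qiao (2024) use graph coloring to show that fitting many users with a few classifiers is NP-hard, and one of our reductions follows the same idea. We know of no global guarantee for the objective studied here.

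**Graph learning.** The regularizer comes from Kalofolias (2016), who learns a graph from fixed signals. Kalofolias and Perraudin (2019) scale this convex problem with approximate nearest neighbors. When the signals are also variables, alternating minimization is standard (Dong et al., 2016).

**Covering and facility location.** Our algorithm is a dual ascent in the style of Jain et al. (2003), and the radii in Section C resemble those of Mettu and Plaxton (2003). The closest earlier result is the additive guarantee for greedy minimum entropy set cover (Halperin and Karp, 2005; Cardinal et al., 2008). There the competitor is a partition. Here it is an arbitrary weighted graph on models that may all differ. Our privacy argument adapts the private set cover analysis of Gupta et al. (2010); see also Kaplan et al. (2021).

## 3 PROBLEM SETTING AND NOTATIONS

Each user $k\in[K]$ chooses a model $\alpha_k$ in a compact set $\mathcal M\subset\mathbb R^n$ containing $0$. Its dataset defines a continuous loss $f_k:\mathcal M\to[0,\infty)$. A graph is a vector of weights $w_{k,l}=w_{l,k}\ge0$ indexed by pairs of distinct users, with degrees $d_k=\sum_l w_{k,l}$. Users know their indices and can message one another in synchronous rounds.

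**Objective function.** Given $\mu,\lambda,\delta>0$, define for $\kappa,C\ge1$

$$
J_{\kappa,C}(\alpha,w)=\sum_k d_kf_k(\alpha_k)+\kappa\mu\sum_{k<l}w_{k,l}\|\alpha_k-\alpha_l\|^2+C\lambda\sum_{k<l}w_{k,l}^2-\sum_k\log(d_k+\delta).
$$

We want to minimize $J=J_{1,1}$. The factors $\kappa$ and $C$ only apply to the competitor. A user with $s$ equal edges contributes $\lambda d_k^2/(2s)$ to the third term of $J$. Hence the factor $C$ amounts to letting our algorithm use $C$ times fewer neighbors.

**Boosting.** Zantedeschi et al. combine $n$ base predictors in an $\ell_1$-ball of radius $\beta$. Their loss is $\mathcal L_k(a)=\log\sum_i e^{-[A_ka]_i}$, where $A_k$ is the matrix of margins. They use confidences $c_k$ and trade-off parameters $\mu_1,\mu_2$. After rescaling the models, their objective is exactly $\mu_2J$ with

$$
\mathcal M=\{a:\|a\|_1\le1\},\qquad f_k(a)=c_k\mathcal L_k(\beta a)/\mu_2,\qquad \mu=\mu_1\beta^2/(2\mu_2).
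$$

This loss is nonnegative when no feasible model separates the local dataset. It is also nonnegative when margins lie in $[-1,1]$ and the dataset has at least $e^\beta$ examples. We do not treat negative losses.

**Outline.** Section 4 presents the algorithm and its guarantees, Section 5 its private version, and Section 6 the lower bounds. Proofs are in the supplementary material.

## 4 DECENTRALIZED GLOBAL OPTIMIZATION OF MODELS AND GRAPH

### 4.1 Decentralized Algorithm

The algorithm takes an accuracy $\eta\in(0,1/2]$ and a *catalogue* $\Theta\subset\mathcal M$ of $N$ reference models, including $0$. User $k$ gives each $\theta\in\Theta$ the score

$$
F_k(\theta)=\min_{a\in\mathcal M}\ f_k(a)+\mu\|a-\theta\|^2. \tag{1}
$$

The *levels* are the numbers $T=e^{-j\eta}/\delta$ for integers $j\ge1$. Let $\sigma(T)=\lambda/(\eta T^2)$. We only visit the levels with $\sigma(T)<K$. Their number $L$ is at most $\frac1{2\eta}\log_+\frac{K}{\lambda\delta^2}$, where $\log_+=\max(\log,0)$.

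Initially all users are free. For each visited level $T$ in increasing order, and each $\theta\in\Theta$ in a fixed order, the users perform two steps.

1. *Test step:* they count the set $G$ of free users with $F_k(\theta)\le T$. The test is positive if $|G|\ge\sigma(T)+1+1/\eta$.
2. *Update step:* if the test is positive, the users of $G$ stop being free. Each adopts its minimizer in (1), and every pair in $G$ receives the weight $(1/T-\delta)/(|G|-1)$.

Users who remain free are isolated and keep a local minimizer. We write $\hat J$ for the value of $J$ at the output.

### 4.2 Optimality Analysis, Communication and Memory Costs

Our bounds contain a remainder that accounts for very small groups. Let $\Delta=1+1/\eta$, $B=\max_kF_k(0)$ and $T_*=\sqrt{\lambda/(\eta\Delta)}$, and set

$$
R=\min(K,2N\Delta)\log_+\frac{2B}{T_*}+2\Delta\log_+\frac1{\delta T_*}. \tag{2}
$$

The first term vanishes when $\lambda\ge6B^2$. In all cases, $R$ stays bounded as $K$ grows with the other parameters fixed.

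For boosting, we use the catalogue $\Theta_m$ of points of the $\ell_1$-ball whose coordinates are multiples of $1/m$. These are the ensembles of at most $m$ signed base predictors, so $N\le(2n+1)^m$.

**Theorem 1.** *Let $\mathcal M$ be the unit $\ell_1$-ball, $\Theta=\Theta_m$ and $C=2m^24^m/\eta^3$. For all models $\alpha$ and all graphs $w$,*

$$
\hat J\le J_{1,C}(\alpha,w)+4\eta K+\frac{3\mu}m\sum_kd_k+R .
$$

*In particular, if all losses are at least $f_0>0$ and $m=\lceil\mu/(\eta f_0)\rceil$, then*

$$
\hat J\le\min J_{1,C}+7\eta K+R .
$$

The competitor pays for losses and disagreement at the same rate as the algorithm, and $C$ does not depend on $n$, $K$ or $\lambda$. The proof uses a property of ensembles: two of them are close only if both are close to a common sub-ensemble.

If we accept a factor of about two on $\mu$, then $C$ depends on $\eta$ alone and the model class can be arbitrary.

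**Theorem 2.** *Let $\kappa=2/(1-\eta)^3$ and $C=\kappa^2\eta^{-3}(1+\log(4/\eta^2))$. For all $w$ and all $\alpha$ such that $\mu\operatorname{dist}(\alpha_k,\Theta)^2\le\nu$ for every $k$,*

$$
\hat J\le J_{\kappa,C}(\alpha,w)+4\eta K+\frac\nu\eta\sum_kd_k+R .
$$

*For $\eta=1/4$, we also have a bound with unchanged hyperparameters:*

$$
\hat J\le J(\alpha,w)+6K+\nu\sum_kd_k+R. \tag{3}
$$

The output is a disjoint union of cliques. Theorem 2 therefore also shows that, for this objective, general graphs have a bounded advantage over clusters in any dimension.

For convex losses, the size of the catalogue need not depend on the dimension.

**Proposition 1.** *Suppose that $\mathcal M$ is a convex subset of the unit Euclidean ball and that the losses are convex. Using convex projections, one can build from the losses a catalogue with $N\le(L+1)(K+1)^m$ for which both bounds of Theorem 2 hold for all $(\alpha,w)$, with $\nu=\mu/m$.*

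**Costs.** Given the catalogue, each user solves $N$ local problems and stores $N$ scores. A test is a sum of $K$ bits, which recursive doubling computes in $O(\log K)$ rounds without a coordinator. Each user thus sends $O(NL\log^2K)$ bits. The graph is stored implicitly, since two users are neighbors when they left at the same test.

In comparison, the bound of Zantedeschi et al. for one graph update requires a number of contacts per user that is linear in $K$. On the other hand, their model updates need communication logarithmic in $n$, whereas ours is polynomial in $n$.

**Remark 1 (Inexact scores).** If (1) is solved to additive accuracy $\nu'$, the bounds increase by $\nu'\sum_kd_k$ and $B$ becomes $B+\nu'$. To see this, add $\nu'$ to $v_k$ and $e$ in the proofs. For boosting with fixed $\eta$ and $\mu/f_0$, the algorithm therefore runs in polynomial time.

## 5 PRIVATE JOINT LEARNING

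An algorithm is *$(\varepsilon,\delta_p)$-jointly differentially private* if, for each $k$, the outputs of all the other users are $(\varepsilon,\delta_p)$-differentially private with respect to replacing the whole dataset of $k$ (Kearns et al., 2014). Here a user's output is its model and the test at which it left.

We take a catalogue that does not depend on the data. We also assume a secure primitive that reveals only the outcome of each test, and not the count. Fix $\varepsilon\in(0,1]$ and $\delta_p,\zeta\in(0,1)$, and let $\varepsilon_0=\varepsilon/(3\log(3/\delta_p))$. We declare a test positive with probability $1-e^{-h}$, where

$$
h=\frac\zeta{NL}\exp\big(\varepsilon_0(|G|-\sigma(T)-1-1/\eta)\big).
$$

**Theorem 3.** *This algorithm is $(\varepsilon,\delta_p)$-jointly differentially private. With probability at least $1-\zeta$, Theorems 1 and 2 hold with $T_*$ and $R$ computed from*

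$$
\Delta=1+\frac1\eta+\frac6\varepsilon\log\frac3{\delta_p}\log\frac{NL}\zeta .
$$

Privacy thus affects only the remainder. Its first term vanishes once $\lambda\ge4B^2\eta\Delta$, and for $\Theta_m$ this threshold is logarithmic in $n$.

## 6 LOWER BOUNDS

We first show that both relaxations in Theorem 1 are needed. The factor $C$ must grow as $\eta\to0$, and the term in $\sum_kd_k$ cannot be dropped.

**Theorem 4.** *Fix $\kappa,C\ge1$ and $\delta\in(0,1]$. Consider boosting instances with nonnegative losses, $\mu=1$ and $\lambda\ge6B^2$. It is NP-hard to find a solution whose value $J$ is at most*

*(a) $\min J_{\kappa,C}+4^{-16C-5}K$, even when all losses are at least a positive constant depending only on $C$;*

*(b) $\min J_{\kappa,C}+\frac1{40}K\log K$.*

With $\kappa=C=1$, part (a) also shows that the additive term in (3) has the right order. Alternating minimization does not achieve this order.

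**Proposition 2.** *Let $\mu=\lambda=1$ and $\delta\le1$. For arbitrarily large $K$, there is a boosting instance with the following properties. Exact alternating minimization, started from the minimum-norm local minimizers, always satisfies*

$$
J\ge J(\alpha^\circ,w^\circ)+K\big(\tfrac16\log K-4\big),
$$

*where the models $\alpha^\circ$ lie in $\Theta_1$. In contrast, our algorithm with $\Theta_1$ and $\eta=1/4$ satisfies $\hat J\le J(\alpha^\circ,w^\circ)+6K+10\log(2/\delta)$.*

Finally, the factor two in Theorem 2 is the best possible for clustered outputs.

**Proposition 3.** *For every $\kappa\in[1,2)$ and $C\ge1$, there are arbitrarily large instances with convex losses and $\lambda\ge6B^2$ on which every solution whose graph is a disjoint union of uniformly weighted cliques has $J\ge\min J_{\kappa,C}+\frac K2\log\frac2\kappa$.*

## 7 FUTURE WORK

In Theorem 2, the best $C$ achievable in polynomial time lies between orders $\log(1/\eta)$ and $\eta^{-3}\log(1/\eta)$. We do not know whether the running time $n^{O(m)}$ can be replaced by a function of $m$ times a fixed polynomial. Negative losses remain open, as does the regime of small $\lambda$ with a large catalogue, where $R$ is not negligible. In practice, a small catalogue could be used to initialize alternating minimization, whose exact steps can only decrease $J$.

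# SUPPLEMENTARY MATERIAL

Section A proves two lemmas used throughout. Sections B to E prove Theorems 1 to 4, with Proposition 1 in Section C. Section F proves Propositions 2 and 3.

## A DUALITY AND COST OF THE OUTPUT

Let $\varphi(u)=1+\log u-\delta u$. This function increases on $(0,1/\delta]$.

**Lemma 1.** *Let $e\ge0$, and let the real numbers $u_k,x_k$ satisfy $0<u_k\le f_k(\alpha_k)+e+x_k$. Then, for every $w$,*

$$
J_{\kappa,C}(\alpha,w)+e\sum_kd_k\ge\sum_k\varphi(u_k)-P,\qquad P=\frac1{4C\lambda}\sum_{k<l}\big(x_k+x_l-\kappa\mu\|\alpha_k-\alpha_l\|^2\big)_+^2 .
$$

*Proof.* Concavity of the logarithm gives $-\log(d_k+\delta)\ge\varphi(u_k)-u_kd_k$. Moreover,

$$
\sum_kd_k(f_k(\alpha_k)+e-u_k)\ge-\sum_{k<l}w_{k,l}(x_k+x_l).
$$

It remains to apply $C\lambda w^2-yw\ge-y_+^2/(4C\lambda)$, valid for $w\ge0$, to each pair. ∎

Let $T_k$ be the level at which user $k$ leaves, with $T_k=1/\delta$ if it stays free. We use only the following property of the tests:

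$$
\text{positive}\ \Rightarrow\ |G|\ge\sigma(T)+1+1/\eta,\qquad \text{negative}\ \Rightarrow\ |G|<\sigma(T)+\Delta. \tag{4}
$$

Sums over $T$ range over all levels, visited or not.

**Lemma 2.** *(i) For each level $T\le T_*$ and each $\theta\in\Theta$, at most $2\sigma(T)$ users satisfy $F_k(\theta)\le T<T_k$.*

*(ii) Let $v_k>0$, $u_k=\min(v_k,1/\delta)$ and $W(T)=\{k:v_k\le T<T_k\}$. Suppose that at each visited level, every $k\in W(T)$ has $F_k(\theta)\le T$ for some $\theta\in\Theta$. Then*

$$
\hat J\le\sum_k\varphi(u_k)+\tfrac52\eta K+R+\eta\sum_{T\le T_*}|W(T)| .
$$

*Proof.* At a visited level, the users with $F_k(\theta)\le T<T_k$ are counted in the test $(T,\theta)$ and do not leave. By (4), there are at most $\sigma(T)+\Delta$ of them. At the other levels, the same bound holds because $K\le\sigma(T)$. This bound is at most $2\sigma(T)$ for $T\le T_*$, which proves (i), and at most $2\Delta$ for $T>T_*$.

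Consider a clique $G$ of size $s$ created at $(T,\theta)$, with models $\hat\alpha_k$ and degree $d=1/T-\delta$. We have

$$
\sum_{k<l\in G}\|\hat\alpha_k-\hat\alpha_l\|^2\le s\sum_{k\in G}\|\hat\alpha_k-\theta\|^2,\qquad \frac s{s-1}\le1+\eta .
$$

The first two terms of $J$ therefore cost at most $(1+\eta)dT\le1-\delta T+\eta$ per member. The third costs $\lambda d^2/(2(s-1))\le\eta/2$, and the last costs $\log T$. An isolated user costs $\varphi(1/\delta)$. Hence

$$
\hat J\le\sum_k\varphi(T_k)+\tfrac32\eta K.
$$

Next,

$$
\varphi(T_k)-\varphi(u_k)\le\log_+(T_k/u_k)\le\eta\big(1+|\{T:k\in W(T)\}|\big).
$$

It remains to bound the contribution of the levels above $T_*$. There, $|W(T)|\le\min(K,2N\Delta)$. If also $T\ge B$, taking $\theta=0$ gives $|W(T)|\le2\Delta$. At most $\eta^{-1}\log_+(2B/T_*)$ levels lie in $(T_*,B)$, and at most $\eta^{-1}\log_+(1/(\delta T_*))$ exceed $T_*$. Thus $\eta\sum_{T>T_*}|W(T)|\le R$. ∎

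Combining the lemmas, we obtain

$$
\hat J\le J_{\kappa,C}(\alpha,w)+4\eta K+e\sum_kd_k+R
$$

whenever the numbers $v_k=f_k(\alpha_k)+e+x_k$ satisfy the hypothesis of Lemma 2(ii) and

$$
\eta\sum_{T\le T_*}|W(T)|\le\eta K,\qquad P\le\eta K/2. \tag{5}
$$

To sum over levels, we use the fact that a nonincreasing function $g\ge0$ on $[T_0,\infty)$ satisfies

$$
\eta\sum_{T\ge T_0}g(T)\le\eta g(T_0)+\int_{T_0}^\infty g(T)\,\frac{dT}T. \tag{6}
$$

In particular, $\eta\sum_{T\ge T_0}\sigma(T)\le\sigma(T_0)$, since $\eta\le1/2$.

## B PROOF OF THEOREM 1

Let $\nu=\mu/m$ and $s_0=2^{m+1}\lambda/(\eta\nu)^2$. Call $\theta\in\Theta_m$ a *part* of user $k$ if each coordinate $\theta_j$ lies between $0$ and $\alpha_{k,j}$. The number of parts of $k$ is

$$
\prod_j(1+\lfloor m|\alpha_{k,j}|\rfloor)\le2^m .
$$

Let $\theta$ be the coordinatewise largest common part of users $k$ and $l$. If $\alpha_{k,j}$ and $\alpha_{l,j}$ have the same sign, one of them is within $1/m$ of $\theta_j$. Otherwise $\theta_j=0$ and their product is nonpositive. Hence $\langle\alpha_k-\theta,\alpha_l-\theta\rangle\le2/m$, which gives

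$$
\mu\|\alpha_k-\alpha_l\|^2\ge\mu\|\alpha_k-\theta\|^2+\mu\|\alpha_l-\theta\|^2-4\nu. \tag{7}
$$

In both cases below we choose numbers $t_k\ge0$ and set $e=3\nu$ and $x_k=t_k-2\nu$. Thus $v_k=f_k(\alpha_k)+t_k+\nu$.

**Case $K\ge s_0$.** Call $\theta$ *popular* if it is a part of at least $s_0$ users. The point $0$ is popular, and there are at most $2^mK/s_0$ popular points. Let $t_k\le\mu$ be the minimum of $\mu\|\alpha_k-\theta\|^2$ over the popular parts of $k$.

Each $k\in W(T)$ has $F_k(\theta)\le T$ for a popular $\theta$, and $W(T)$ is empty for $T<\nu$. Lemma 2(i) and (6) give

$$
\eta\sum_{T\le T_*}|W(T)|\le\frac{2^mK}{s_0}\cdot2\sigma(\nu)=\eta K .
$$

By (7), a pair contributes to $P$ only if its largest common part is not popular. Each user belongs to at most $2^ms_0$ such pairs, and each squared term is at most $4\mu^2$. Therefore

$$
P\le\frac{K2^ms_0\mu^2}{2C\lambda}=\frac{K4^mm^2}{C\eta^2}=\frac{\eta K}2 .
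$$

**Case $K<s_0$.** Take $t_k=t=\mu\sqrt{s_0/K}\ge\mu$, so that $F_k(0)\le v_k$. Then

$$
\eta\sum_{T\le T_*}|W(T)|\le2\sigma(t)\le\eta K,\qquad P\le\frac{K^2t^2}{2C\lambda}=\frac{Ks_0\mu^2}{2C\lambda}\le\frac{\eta K}2 .
$$

This proves (5), and hence the first claim.

For the second, let $(\alpha,w)$ minimize $J_{1,C}$. The derivative of $\gamma\mapsto J_{1,C}(\alpha,\gamma w)$ vanishes at $1$, so

$$
f_0\sum_kd_k\le\sum_kd_kf_k(\alpha_k)\le\sum_k\frac{d_k}{d_k+\delta}\le K.
$$

Thus $(3\mu/m)\sum_kd_k\le3\eta K$. ∎

## C PROOFS OF THEOREM 2 AND PROPOSITION 1

**Local radii.** Write $\rho_{k,l}=\sqrt\mu\|\alpha_k-\alpha_l\|$, $\Lambda=1+\log(4/\eta^2)$ and $q=2\Lambda\lambda/\eta^2$. Let $t_k$ be the least $t>0$ such that $|\{l:\rho_{k,l}^2\le t\}|\ge q/t^2$, and let $V_k=\{l:\rho_{k,l}^2\le t_k\}$. Minimality and the triangle inequality give, respectively,

$$
|\{l:\rho_{k,l}^2<t_k\}|\le q/t_k^2,\qquad l\in V_k\ \Rightarrow\ t_l\le4t_k. \tag{8}
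$$

Set $e=\nu/\eta$ and $x_k=\kappa t_k/2$.

**Bound on $P$.** A pair with $t_k\ge t_l$ contributes only if $\rho_{k,l}^2<t_k$, and its squared term is at most $\kappa^2t_k^2$. By (8), $P\le\kappa^2Kq/(4C\lambda)=\eta K/2$.

**Bound on $W(T)$.** Start from user $k$. While the current user $j$ has some $l\in V_j$ with $t_l<\eta^2t_j$, move to $l$. This walk stops at a user $k'$ with $t_{k'}\le t_k$. Summing a geometric series, every $l\in V_{k'}$ satisfies

$$
\rho_{k,l}\le\frac{\sqrt{t_k}}{1-\eta},\qquad \eta^2t_{k'}\le t_l\le4t_{k'}. \tag{9}
$$

In particular, if $k\in W(T)$ and $l\in V_{k'}$, then

$$
f_k(\alpha_k)+\frac{\rho_{k,l}^2}{1-\eta}+\frac\nu\eta\le v_k\le T. \tag{10}
$$

We need only one property of the catalogue:

(★) For each $l$ and each visited level $T$, there is a single $\theta\in\Theta$ such that $F_k(\theta)\le T$ for all $k$ satisfying (10).

The point of $\Theta$ nearest to $\alpha_l$ has this property, because

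$$
(\rho+\sqrt\nu)^2\le\rho^2/(1-\eta)+\nu/\eta. \tag{11}
$$

Property (★) gives the hypothesis of Lemma 2(ii). With Lemma 2(i), it also shows that for $T\le T_*$, each $l$ lies in $V_{k'}$ for at most $2\sigma(T)$ users $k\in W(T)$. At unvisited levels this last bound is trivial.

Define $g_l(T)=\min(1,t_l/(\eta^2T))^2$ for $T\ge t_l/4$, and $g_l(T)=0$ otherwise. If $k\in W(T)$, then $t_{k'}\le T$, and (9) gives

$$
\sum_{l\in V_{k'}}g_l(T)\ge|V_{k'}|\,(t_{k'}/T)^2\ge q/T^2 .
$$

Summing over $k\in W(T)$ yields, for $T\le T_*$,

$$
|W(T)|\le\frac{2\sigma(T)T^2}q\sum_lg_l(T)=\frac\eta\Lambda\sum_lg_l(T).
$$

By (6), $\eta\sum_Tg_l(T)\le\eta+\log(4/\eta^2)+1/2\le\Lambda$. This proves (5) and the first bound of Theorem 2.

For $\eta=1/4$, we have $\kappa\le\sqrt C\le87$. Since losses are nonnegative,

$$
J_{\kappa,C}(\alpha,w/87)\le J(\alpha,w)+K\log87.
$$

Applying the first bound to $(\alpha,w/87)$ proves (3). ∎

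**Proof of Proposition 1.** We establish (★) by the classical perceptron argument. Consider the compact convex sets

$$
Q_{k,T}=\Big\{\theta\in\mathcal M:\ \min_{a\in\mathcal M}\Big(f_k(a)+\frac{\mu\|a-\theta\|^2}{1-\eta}\Big)+\frac\nu\eta\le T\Big\}.
$$

Put $0$ in $\Theta$. For each visited level $T$, add every point obtained from $0$ by at most $m$ successive projections onto nonempty sets $Q_{k,T}$.

Fix $l$ and $T$, and start from $\theta=0$. While some $Q_{k,T}$ containing $\alpha_l$ is at squared distance more than $1/m$ from $\theta$, project onto it. Each step decreases $\|\theta-\alpha_l\|^2$ by more than $1/m$, so there are fewer than $m$ steps.

If $k$ satisfies (10), then $\alpha_l\in Q_{k,T}$. The final $\theta$ is therefore within squared distance $1/m$ of $Q_{k,T}$, and (11) gives $F_k(\theta)\le T$. ∎

## D PROOF OF THEOREM 3

**Accuracy.** If $|G|<\sigma(T)+1+1/\eta$, the test is positive with probability at most $h\le\zeta/(NL)$. If $|G|\ge\sigma(T)+\Delta$, then $h\ge NL/\zeta$, and the test is negative with probability $e^{-h}\le\zeta/(NL)$. Hence (4) holds for all tests with probability at least $1-\zeta$.

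**Privacy.** Let $y$ be the sequence of outcomes. Write $\mathbb P_0$ for its law when user $k$ is never counted, and $\mathbb P_S$ for its law when $k$ holds the dataset $S$. Given $y$, the behavior of all other users is the same under both laws.

Let $I$ be the set of tests at which $k$, holding $S$, would be counted along $y$. At most one of them is positive, and it is then the last. Let $h_i$ be the value of $h$ without user $k$, and let $H$ be the sum of $h_i$ over the negative tests in $I$. The presence of $k$ multiplies $h_i$ by $e^{\varepsilon_0}$ on $I$. By concavity of $1-e^{-h}$,

$$
e^{-(e^{\varepsilon_0}-1)H}\le\frac{\mathbb P_S(y)}{\mathbb P_0(y)}\le e^{\varepsilon_0}.
$$

Consider the process that starts at $1$, is multiplied by $e^{h_i}$ at each negative test in $I$, and drops to $0$ at a positive one. Under $\mathbb P_0$ it is a nonnegative martingale, so the maximal inequality gives $\mathbb P_0(H>x)\le e^{-x}$.

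Take $x=\log(3/\delta_p)\ge1$ and use $e^{\varepsilon_0}-1\le2\varepsilon_0$. For every event $E$ and all datasets $S,S'$,

$$
\mathbb P_{S'}(E)\le e^{\varepsilon_0}\mathbb P_0(E)\le e^{\varepsilon_0+2\varepsilon_0x}\mathbb P_S(E)+e^{\varepsilon_0}\delta_p/3\le e^\varepsilon\mathbb P_S(E)+\delta_p .
$$

The outputs of the other users are functions of $y$ and their own data, which completes the proof. ∎

## E PROOF OF THEOREM 4

Let $A$ be a 0/1 vector, $f_0\ge0$ and $\Gamma>0$. The function $f_0+\Gamma(1-\langle A,a\rangle)$ is a boosting loss. Indeed, take $\beta=c_k=1$, $\mu_2=\log2/(f_0+\Gamma)$, and two identical examples with margins $\mu_2\Gamma A$. The choice $\mu_1=2\mu_2$ gives $\mu=1$.

Irrational constants can be rounded to polynomially many bits in the direction that increases the losses. This preserves the gaps below, since optimal graphs satisfy $2\lambda\|w\|^2\le K$ by the scaling argument of Section B.

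We also use the following bound. A clique of $s\ge2$ users who share a model of zero loss, with degree $\sqrt{s/(C\lambda)}$, contributes to $J_{\kappa,C}$ at most

$$
1+\tfrac12\log(C\lambda/s)\quad\text{per user}. \tag{12}
$$

### E.1 Proof of Part (a)

The next lemma is the construction of Lund and Yannakakis (1994) and Feige (1998). We include its proof because we need the bound $D$.

**Lemma 3.** *For every integer $z\ge1$ there is a constant $D$ with the following property. Consider families of sets that each contain a fraction $1/t$ of the universe, with each element lying in between $1$ and $D$ sets. It is NP-hard to distinguish between two cases:*

- *YES: some $t$ sets partition the universe.*
- *NO: every subfamily of at most $zt$ sets misses a fraction at least $\xi=4^{-z}/2$.*

*Proof.* For every $\gamma>0$, it is NP-hard to decide whether a biregular projection game, with alphabets of constant size, has value $1$ or at most $\gamma$ (Arora et al., 1998; Raz, 1998; Feige, 1998). Let $U,V$ be its sides and $\pi_{uv}:\Sigma\to\Sigma'$ its constraints.

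An element is a tuple $(v,u_1,u_2,y)$, where $u_1,u_2$ are neighbors of $v$ and $y\in\{1,2\}^{\Sigma'}$. It belongs to the set $(u,a)\in U\times\Sigma$ if $u_i=u$ and $y(\pi_{uv}(a))=i$ for some $i$. Each set has density $1/t$ with $t=|U|$, and each element lies in at most $2|\Sigma|$ sets. A satisfying labeling gives a cover by $t$ sets, hence a partition. Instances with an element in no set can be rejected immediately.

Suppose the value is at most $\gamma$. View $zt$ sets as lists of labels for the vertices of $U$, with average length $z$. For a random triple $(v,u_1,u_2)$, one of the two lists is longer than $\ell$ with probability at most $2z/\ell$.

Both lists have length at most $\ell$ and intersecting projections with probability at most $\ell^2\gamma$. To see this, label each $u$ at random from its list, and each $v$ by projecting a random label from the list of a random neighbor.

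For the remaining triples, lists of lengths $\ell_1,\ell_2$ miss the element with probability at least $2^{-\ell_1-\ell_2}$ over $y$. By Jensen's inequality, the missed fraction is at least $4^{-z}-2z/\ell-\ell^2\gamma$. Choose $\ell$ large and then $\gamma$ small. ∎

**The instance.** Take

$$
z=\lceil16C\rceil,\qquad r=\frac\xi{128D^2},\qquad f_0=r^2,\qquad h=\frac\xi{4z}.
$$

Create one base predictor per set and the same number of users for each element. Each set then contains $s$ users, and $K=ts$. Let $f_k(a)=f_0+1-\langle A_k,a\rangle$, where $A_k$ indicates the sets containing $k$, and let $\lambda=hf_0^2s$. Since $B\le2$, a constant number of users per element ensures $\lambda\ge6B^2$.

**YES case.** Make each set of the partition a clique of degree $1/f_0-\delta$, whose users adopt the corresponding predictor. Then

$$
J_{\kappa,C}\le K(\varphi(f_0)+Ch)\le K(\varphi(f_0)+\xi/64).
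$$

**NO case.** Fix any models $\alpha$. Call $k$ *fitted* if $1-\langle A_k,\alpha_k\rangle\le r^2$. Given a threshold $\tau\in[\frac1{4D},\frac1{2D}]$, assign each fitted user to the first $j$ with $\alpha_{k,j}\ge\tau$. Such a $j$ exists, and set $j$ contains $k$, because the mass of $\alpha_k$ outside the support of $A_k$ is at most $r^2$. Assign every other user to any set containing it. Let $s_j$ be the number of users assigned to $j$.

Call $k$ *stable* if no coordinate of $\alpha_k$ is within $r$ of $\tau$. At most $8D$ coordinates are at least $1/(8D)$. For uniform $\tau$, a user is therefore unstable with probability at most $64D^2r=\xi/2$. Fix $\tau$ with at most $\xi K/2$ unstable users.

Let $n_0=\xi s/z$. Set $b_k=hs/\max(s_j,n_0)\le1/4$ if $k$ is stable and assigned to $j$, and $b_k=0$ otherwise. Apply Lemma 1 to $J$ with $e=0$, $u_k=f_0(1+b_k)$ and $x_k=u_k-f_k(\alpha_k)$.

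A pair contributes to $P$ only if both users are fitted and their models are within $r$ of each other. If one of them is stable, they are then assigned to the same set. Each squared term is at most $2f_0^2(b_k^2+b_l^2)$, so

$$
P\le\frac{f_0^2}{2\lambda}\sum_khs\,b_k=\frac12\sum_kb_k.
$$

We also have $\varphi(u_k)\ge\varphi(f_0)+\frac34b_k$. Thus $J\ge K\varphi(f_0)+\frac14\sum_kb_k$ for every graph.

Finally, $\sum_j\min(1,s_j/n_0)\ge zt$. This is clear if at least $zt$ sets have $s_j\ge n_0$. Otherwise the remaining sets receive at least $\xi K=ztn_0$ users. Discarding the unstable users gives

$$
\sum_kb_k\ge hs\Big(zt-\frac{\xi K}{2n_0}\Big)=\frac{\xi K}8 .
$$

Hence $J\ge K(\varphi(f_0)+\xi/32)$. The gap between the two cases is $\xi K/64>4^{-16C-5}K$. ∎

### E.2 Proof of Part (b)

It is NP-hard to distinguish $p$-vertex graphs with chromatic number at most $p^{1/4}$ from those with independence number at most $p^{1/4}$ (Feige and Kilian, 1998; Zuckerman, 2007). We may assume that $p$ and the number $E$ of edges are large.

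**The instance.** Create a predictor $(i,v)$ for each edge $i$ and each endpoint $v$ of $i$. A vertex $v$ *allows* $(i,v')$ if $v'=v$ or $v\notin i$. Let $M_{v,i}(a)$ be the sum of the coordinates of $a$ on edge $i$ that $v$ allows. Define

$$
f_v(a)=\log\sum_i\exp\big(-(E\log E)\,M_{v,i}(a)\big).
$$

This is a boosting loss with $E$ examples. Put $y_i=(1-EM_{v,i}(a))\log E$. Then $e^{f_v(a)}$ is the average of the $e^{y_i}$. The average of the $y_i$ is $(1-\sum_iM_{v,i}(a))\log E\ge0$. By Jensen's inequality, $f_v(a)$ is at least this average, and so it is nonnegative.

Let $\lambda=6$ and $r=1/(4E)$. Create $s=\lceil4\lambda/r^4\rceil$ users for each vertex, so that $K=O(p^9)$. Put $u=\sqrt{\lambda/(sp^{1/4})}\le r^2/2$.

**Small chromatic number.** The vertices of an independent set share a model of zero loss. For each edge, put mass $1/E$ on its endpoint in the set, or on either endpoint if there is none. In particular, $B\le1$.

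Turn the color classes into cliques. By Jensen's inequality, the logarithm of the clique size, averaged over users, is at least $\log(sp^{3/4})$. Then (12) gives

$$
J_{\kappa,C}\le K\big(\log u-\tfrac14\log p+1+\tfrac12\log C\big).
$$

**Small independence number.** Suppose that $f_v(a)\le r$. Then $e^{y_i}-1-y_i\le E(e^r-1)<1/3$ for each $i$. Hence $y_i<1$ and $M_{v,i}(a)\ge2/(3E)$. Moreover, the mass on the coordinates that $v$ does not allow is at most

$$
1-\sum_iM_{v,i}(a)\le\frac r{\log E}\le\frac1{12E}.
$$

Models with loss at most $r$ for two adjacent vertices are therefore more than $2r$ apart.

Apply Lemma 1 to $J$ with $e=0$, $u_k=u$ and $x_k=u-f_k(\alpha_k)$. The users who form a contributing pair with $k$ have loss below $r^2$ and models within $r$ of $\alpha_k$. They come from an independent set, so there are at most $sp^{1/4}$ of them. Thus $P\le K/2$ and $J\ge K\log u$.

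The gap between the two cases is $K(\frac14\log p-O(1))$, which exceeds $\frac1{40}K\log K$ for large $p$. ∎

## F PROOFS OF PROPOSITIONS 2 AND 3

### F.1 Failure of Alternating Minimization

Let $D\ge32$ be a multiple of $4$, and take three groups of $s=D^3/64$ users. Each group has one shared predictor, and each user has $D$ private ones. Let $f_k(a)=9(1-\langle A_k,a\rangle)$, where $A_k$ indicates these $D+1$ predictors. The loss vanishes exactly on the simplex that they span.

Say that the models have *shape $p$* if each user puts mass $p$ on its shared predictor and $(1-p)/D$ on each private one. The initial shape is $1/(D+1)$. We show that the models always have a shape $p\le2/D$.

**Graph step.** Squared distances equal $z_{\rm in}=2(1-p)^2/D\ge1/D$ within groups and $z_{\rm out}=z_{\rm in}+2p^2\le3/D$ across groups. The optimal graph is unique, hence symmetric. Let $d$ be its degree and $u=1/(d+\delta)$. The optimality conditions give

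$$
w_{\rm in}=(u-z_{\rm in}/2)_+,\qquad w_{\rm out}=(u-z_{\rm out}/2)_+ .
$$

If $u>2/D$, then $d\ge2sw_{\rm out}>s/D\ge D/2$, a contradiction. Hence $d\ge D/2-\delta\ge D/4$. Since $s(w_{\rm in}-w_{\rm out})\le sp^2\le D/16\le d/4$, we have $d\le3sw_{\rm out}+d/4$. The degree across groups, $d_{\rm out}=2sw_{\rm out}$, is therefore at least $d/2$.

**Model step.** Suppose that $x=1-\langle A_k,\alpha_k\rangle>0$. A move of $\ell_1$-length at most $2x$ brings $\alpha_k$ to its simplex. This move saves $9dx$ in the loss term and adds at most $8dx$ to the disagreement term. Every minimizer therefore lies in the product of the simplices.

On this product the disagreement term is strictly convex, because the graph is connected and different groups have disjoint supports. The minimizer is thus unique and symmetric. Its shape minimizes $d(1-p)^2/D+d_{\rm out}p^2$, so

$$
p=\frac d{d+Dd_{\rm out}}\le\frac2D .
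$$

**Conclusion.** Lemma 1 with $e=0$ and $u_k=x_k=1/(2D)$ gives $J\ge-K\log(2D)$ at all times. Let $(\alpha^\circ,w^\circ)$ consist of three cliques that use the shared predictors. By (12), it can be chosen with value at most $K(1+\log8-\frac32\log D)$. Since $K\le D^3$, the first claim follows. The second is (3) with $\nu=0$, because $B\le1/(D+1)$, $\Delta=5$ and $T_*=\sqrt{4/5}$. ∎

### F.2 The Factor Two

Let $\mathcal M=[0,1]^D$, $\mu=1$ and $\lambda=\lambda_0s_0$. Place $s_0$ users at each vertex of the cube. A user at vertex $z_k$ has loss $\Gamma\|a-z_k\|^2$.

Take the models $z_k$ and connect users at adjacent vertices with equal weights, so that each degree is $2/\kappa$. This gives

$$
\min J_{\kappa,C}\le K\big(1+\log(\kappa/2)+2C\lambda_0/D\big).
$$

Now consider a uniformly weighted clique of size $s$ and degree $d$, with arbitrary models. Let $Z,Z'$ be the vertices of two independent random members, and let $v=\frac12\mathbb E\|Z-Z'\|^2$. We use the inequality

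$$
\Gamma\|a-z\|^2+\|a-\bar\alpha\|^2\ge\frac\Gamma{\Gamma+1}\|z-\bar\alpha\|^2,
$$

where $\bar\alpha$ is the mean model of the clique. It shows that the cost per member is at least

$$
\frac\Gamma{\Gamma+1}\,dv+\frac{\lambda d^2}{2s}-\log(d+\delta).
$$

If $s\le\lambda/4$, this is at least $\varphi(2)-2d+2d^2\ge\varphi(2)-1/2$, which exceeds $1$ for small $\delta$. An isolated user also costs more than $1$.

If $s>\lambda/4$, the law of $Z$ has atoms of mass at most $p=4/\lambda_0$. Distinct vertices have at most two common neighbors. Hence $Z$ is adjacent to both of two independent copies with probability at most $3p$. By the Cauchy–Schwarz inequality, $Z$ and $Z'$ are adjacent with probability at most $\sqrt{3p}$. It follows that

$$
v\ge v_0:=1-p-\tfrac12\sqrt{3p},
$$

and the cost per member is at least $\varphi(\Gamma v_0/(\Gamma+1))$.

Choose $\Gamma,\lambda_0$ large and $\delta$ small, so that this last quantity is at least $1-\frac14\log(2/\kappa)$. Next choose $D$ with $2C\lambda_0/D\le\frac14\log(2/\kappa)$. Since $B\le D$, every sufficiently large $s_0$ gives $\lambda\ge6B^2$, and the claim follows. ∎
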